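\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, hyperref}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rk}{\operatorname{rk}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Better Codes and Lower Bounds for DNA Random Access at Rate 1/2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random access coverage depth problem, $k$ information strands are encoded by a linear code, and the encoded strands are read uniformly at random, without errors, until a requested information strand can be recovered. At rate $1/2$, the best known construction needs about $0.9456k$ reads in expectation for large $k$. We give systematic codes of rate $1/2$ over every finite field for which each strand needs fewer than $0.9325k$ expected reads once $k$ is large, and we determine their exact limit. We then show that little room is left. Every linear code of rate $1/2$ has a strand that needs at least $\frac{1375}{1536}k>0.8951k$ expected reads, and for systematic linear codes this rises to $\frac{703}{768}k>0.9153k$. For large $k$, the new codes are therefore within $1.9\%$ of optimal among systematic linear codes of rate $1/2$. Both lower bounds are instances of inequalities valid for all lengths and dimensions.
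\end{abstract}

\bigskip

\section{Introduction}

Data stored in DNA sits in an unordered pool of short strands, and a sequencer returns strands from the pool at random. The time and cost of retrieval grow with the number of reads. Bar-Lev, Sabary, Gabrys and Yaakobi~\cite{BSGY} asked how far coding can reduce this number when the user wants only one of the information strands. Their question is known as the \emph{random access coverage depth problem}.

In mathematical terms, one is given a rank $k$ matrix $G\in\F_q^{k\times n}$ and samples its columns independently and uniformly. The $i$-th information strand is available once the sampled columns span the standard basis vector $e_i$. The goal is to make the expected waiting time small for all $i$ at once; we write $\E[G]$ for the largest of the $k$ expectations. Uncoded storage and systematic MDS codes both give $\E[G]=k$~\cite{BSGY}. Since every column has to be synthesized, it matters how much can be saved at a given rate $k/n$.

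The benchmark case is rate $1/2$. A $k\times 2k$ matrix was proposed in~\cite{BSGY}, with the conjecture that $\E[G]/k$ tends to a limit below $0.9456$. The upper bound was proved in~\cite{GMZ}, and Bodur, Lia, L\'opez, Ludhani, Ravagnani and Seccia~\cite{BLLLRS} showed that the limit is $(8\sqrt3\pi-18)/27$. To our knowledge, this is still the smallest constant known at rate $1/2$. Smaller constants have been obtained with much longer codes~\cite{BEGGTY,WY,HBY,BEG,CK}. The best is about $0.7869$, reached by Hofmeister, Bitar and Yaakobi~\cite{HBY} with no restriction on the length. As for lower bounds, the rate-dependent bound of~\cite{BSGY} gives about $0.6137k$ at rate $1/2$ for large $k$. Wang and Yaakobi~\cite{WY} obtained a tighter bound, which is exact for $n=k+1$. The asymptotic lower bound $\pi k/4$ of~\cite{HBY,BEG} applies to symmetric ensembles of bounded column weight.

The paper improves the rate $1/2$ constant and bounds what further improvement is possible. In Section~\ref{sec:construction} we build systematic $k\times 2k$ matrices from cubic bipartite graphs of large girth. We prove that $\E[G]/k$ converges, over every finite field, to an explicit integral $\ell^*<0.9325$. In Section~\ref{sec:all} we prove a lower bound for all linear codes, which reads $\E[G]\ge\frac{1375}{1536}k$ at rate $1/2$. In particular, the constants reached by the long codes above are impossible at this rate. In Section~\ref{sec:systematic} we apply the same method to a systematic code and to its dual, which gives $\E[G]\ge\frac{703}{768}k$ for systematic matrices of rate $1/2$. We do not determine the optimal constant; the remaining gaps are displayed at the end of the paper.

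\section{Expectation of rate 1/2 codes from cubic graphs}\label{sec:construction}

This section describes the new codes and computes their asymptotic performance. We first fix the notation used throughout.

Let $G\in\F_q^{k\times n}$ have rank $k$ and columns $G^1,\dots,G^n$. We call $G$ \emph{systematic} if $G=(I_k\mid P)$ for some matrix $P$. Let $\tau_i(G)$ be the number of independent uniform draws of columns needed until their span contains $e_i$, and put
\[
\E[G]=\max_{1\le i\le k}\E[\tau_i(G)],\qquad
\overline{\E}[G]=\frac1k\sum_{i=1}^k\E[\tau_i(G)].
\]
Our upper bound concerns the maximum $\E[G]$, while our lower bounds hold even for the average $\overline{\E}[G]$.

Let $\Gamma$ be a bipartite graph with $k$ \emph{information vertices} $1,\dots,k$ on one side and $k$ \emph{parity vertices} on the other. Let $G_\Gamma\in\F_q^{k\times2k}$ be the systematic matrix with a column $e_v$ for each information vertex $v$, and a column $\sum_{v\sim c}e_v$ for each parity vertex $c$. The code of~\cite{BSGY} is obtained when $\Gamma$ is the cycle $C_{2k}$, and the result we improve is the following.

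\begin{theorem}[\text{\cite[Theorem 2.2]{BLLLRS}}]\label{thm:old}
For every $i$,
\[
\lim_{k\to\infty}\frac{\E[\tau_i(G_{C_{2k}})]}{k}=\frac{8\sqrt3\pi-18}{27}\approx0.9456.
\]
\end{theorem}

We use \emph{cubic} graphs, in which every vertex has degree three. For $p\in[0,1]$ define a map of $[0,1]$ to itself by
\[
\varphi_p(y)=1-(1-p)(1-py^2)^2 .
\]
Since $x(1-x^2)\le 2/(3\sqrt3)$ on $[0,1]$, we have
\begin{equation}\label{eq:contraction}
0\le\varphi_p'(y)=4\cdot\sqrt p\,(1-p)\cdot\sqrt p\,y\,(1-py^2)\le\frac{16}{27}.
\end{equation}
Hence $\varphi_p$ has a unique fixed point $y(p)\in[0,1]$, which depends continuously on $p$. Set
\[
\ell^*=2\int_0^1\bigl(1-p\,y(p)^2\bigr)^3\,dp .
\]

\begin{theorem}\label{thm:main}
For $k\ge3$, let $\Gamma_k$ be a cubic bipartite graph with $k$ vertices on each side and the largest possible girth. Then, uniformly in $i\in\{1,\dots,k\}$ and in the field $\F_q$,
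\[
\frac{\E[\tau_i(G_{\Gamma_k})]}{k}=\ell^*+O(k^{-1/6}).
\]
Moreover, $\ell^*<0.9325$.
\end{theorem}

Numerical integration gives $\ell^*\approx0.9317$, but we only use the bound stated in the theorem.

It is convenient to sample each column independently. Let $X_p\subseteq\{1,\dots,n\}$ contain each index independently with probability $p$, call the corresponding columns \emph{sampled}, and let
\[
u_i(p)=\Prob\bigl[e_i\notin\langle G^j: j\in X_p\rangle\bigr].
\]
The next formula is a known one in integral form; see also~\cite[Theorem 3]{CK}.

\begin{lemma}\label{lem:integral}
For every rank $k$ matrix $G\in\F_q^{k\times n}$ and every $i$,
\[
\E[\tau_i(G)]=n\int_0^1\frac{u_i(p)}{1-p}\,dp .
\]
\end{lemma}

\begin{proof}
Let $b_s$ be the number of $s$-subsets of $\{1,\dots,n\}$ whose columns do not span $e_i$. By~\cite[Lemma 1]{GBRY}, $\E[\tau_i(G)]=\sum_{s=0}^{n-1}b_s/\binom{n-1}{s}$. Now use $u_i(p)=\sum_{s=0}^{n-1}b_sp^s(1-p)^{n-s}$ and $n\int_0^1p^s(1-p)^{n-1-s}\,dp=1/\binom{n-1}{s}$.
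\end{proof}

We estimate $u_i(p)$ by the tree recursion familiar from iterative decoding~\cite{LMS}. Running it with two opposite boundary conditions controls the whole span of the sampled columns.

\begin{lemma}\label{lem:tree}
Let $m\ge0$ be an integer and let $\Gamma$ be a cubic bipartite graph of girth greater than $4m+4$. Then, for every $i$ and every $q$,
\[
\left|\frac{\E[\tau_i(G_\Gamma)]}{k}-\ell^*\right|\le12\left(\frac{16}{27}\right)^m .
\]
\end{lemma}

\begin{proof}
The ball of radius $2m+2$ about $i$ is a tree, which we root at $i$. The root has three children, the leaves are information vertices, and all other vertices have two children.

Fix $b\in\{0,1\}$. Mark all the leaves if $b=1$, and none of them if $b=0$. Working towards the root, mark a non-leaf information vertex $v$ if its own column is sampled, or if $v$ has a child $c$ such that the column of $c$ is sampled and both children of $c$ are marked. Disjoint subtrees involve disjoint sets of columns. By induction on $j$, a vertex at depth $2m+2-2j$ is therefore marked with probability $\varphi_p^{j}(b)$ for $0\le j\le m$, where $\varphi_p^j$ is the $j$-th iterate. The root is unmarked with probability
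\[
U_b=(1-p)\bigl(1-p\,\varphi_p^m(b)^2\bigr)^3 .
\]

For $b=0$, induction shows that $e_v$ is spanned by the sampled columns for each marked $v$. Thus $u_i(p)\le U_0$.

For $b=1$, suppose that the root is unmarked. We define $z\in\F_q^k$ from the root downwards, starting with $z_i=1$. Whenever an unmarked vertex $v$ has received a nonzero value and $c$ is a child of $v$ whose column is sampled, choose one unmarked child $v'$ of $c$ and set $z_{v'}=-z_v$. Such a child exists because $v$ is unmarked. All other entries of $z$ are zero. The support of $z$ consists of unmarked vertices, so it contains no leaf and no vertex whose own column is sampled. If a sampled parity column meets the support, then its vertex lies in the tree, and the column meets the support exactly in the parent and one child of that vertex. These carry opposite values. Hence $z$ is orthogonal to all sampled columns but not to $e_i$, and so $u_i(p)\ge U_1$.

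By~\eqref{eq:contraction}, $|\varphi_p^m(b)-y(p)|\le(16/27)^m$. The map $y\mapsto(1-py^2)^3$ is $6$-Lipschitz on $[0,1]$, so for $p<1$
\[
\left|\frac{u_i(p)}{1-p}-\bigl(1-p\,y(p)^2\bigr)^3\right|\le6\left(\frac{16}{27}\right)^m .
\]
Lemma~\ref{lem:integral} with $n=2k$ finishes the proof.
\end{proof}

Graphs of large girth are needed for every large $k$. For completeness we include a standard switching argument in the style of Erd\H{o}s and Sachs~\cite{ES}.

\begin{lemma}\label{lem:girth}
If $g\ge2$ is an integer and $k\ge2^{g+1}$, there is a cubic bipartite graph with $k$ vertices on each side and girth greater than $g$.
\end{lemma}

\begin{proof}
Consider cubic bipartite multigraphs on these vertices, counting two parallel edges as a cycle of length two. Choose one whose girth $\gamma$ is largest and, subject to this, with the fewest cycles of length $\gamma$. Suppose that $\gamma\le g$, and let $vc$ be an edge on such a cycle. At most $2(1+2+\dots+2^g)<2k$ vertices are within distance $g$ of $\{v,c\}$. So some edge $v'c'$, with $v'$ on the side of $v$, has both ends at distance at least $g$ from $\{v,c\}$.

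Replace $vc$ and $v'c'$ by $vc'$ and $v'c$. Consider a cycle through a new edge. If it contains a path of old edges from $\{v,c\}$ to $\{v',c'\}$, its length exceeds $g$. Otherwise it consists of the two new edges, a path from $v$ to $c$, and a path from $v'$ to $c'$. Each path formed a cycle with a deleted edge, so the total length is at least $2\gamma$. We have destroyed a cycle of length $\gamma$ and created none of length at most $\gamma$, a contradiction.
\end{proof}

It remains to bound the integral. A convexity property reduces this to ten evaluations of explicit functions.

\begin{lemma}\label{lem:numerics}
We have $\ell^*\le0.93248$.
\end{lemma}

\begin{proof}
For $0<p<1$ put $y=y(p)$ and $s=1-py^2$. Both lie in $(0,1)$, and they are determined by
\begin{equation}\label{eq:system}
1-y=(1-p)s^2,\qquad 1-s=py^2 .
\end{equation}
Replacing $p$ by $1-p$ thus exchanges $y$ and $s$, which gives
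\begin{equation}\label{eq:saving}
\ell^*=1-2\int_0^{1/2}(1-y^3-s^3)\,dp .
\end{equation}
Let $\delta=y+s-1=y(1-py)\in(0,1)$ and $\varepsilon=(1-y)(1-s)$. Then
\[
ys=\delta+\varepsilon,\qquad y^2+s^2=1+\delta^2-2\varepsilon,\qquad y^3+s^3=1+\delta^3-3\varepsilon(1+\delta).
\]
Eliminating $p$ from~\eqref{eq:system} gives $y^2+s^2-y^3-s^3=y^2s^2$, and multiplying the two equations gives $\varepsilon=p(1-p)(ys)^2$. Therefore
\begin{equation}\label{eq:curve}
\delta^3=\varepsilon(1+\delta-\varepsilon),\qquad
p(1-p)=\frac{\varepsilon}{(\delta+\varepsilon)^2},\qquad
1-y^3-s^3=2\delta^3+3\varepsilon^2 .
\end{equation}
Also $\varepsilon<ys/4$, that is, $3\varepsilon<\delta$. In particular $\varepsilon$ is the smaller root of the first equation in~\eqref{eq:curve}.

Now regard $\delta\in(0,1)$ as a free variable and define
\[
\varepsilon(\delta)=\frac{1+\delta-\sqrt{(1+\delta)^2-4\delta^3}}{2},\qquad
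\kappa(\delta)=\frac{\varepsilon}{(\delta+\varepsilon)^2},\qquad
\sigma(\delta)=2\delta^3+3\varepsilon^2 .
\]
With $D=1+\delta-2\varepsilon>0$, implicit differentiation gives
\[
\frac{\delta\varepsilon'}{\varepsilon}=1+\frac{2+\delta-\varepsilon}{D}=3-\frac{\delta-3\varepsilon}{D}.
\]
So $\varepsilon$ and $\eta=\varepsilon/\delta$ are increasing, and $J=\{\delta:\eta<1/3\}$ is an interval. It contains $(0,1/2]$ and every value of $\delta$ arising from~\eqref{eq:system}. On $J$ we have $\varepsilon'<3\eta<1$ and
\[
\kappa'=\frac{\varepsilon(\delta-3\varepsilon)(1-\varepsilon)}{\delta D(\delta+\varepsilon)^3}>0,\qquad
\sigma'=\frac{6\varepsilon\bigl((1+\delta)^2-\varepsilon(\delta+\varepsilon)\bigr)}{\delta D}>0 .
\]
Their quotient is
\[
\frac{\sigma'}{\kappa'}=\frac{6\delta^2(1+\eta)^3}{(1-3\eta)(1-\varepsilon)}\cdot\bigl((1+\delta)^2-\varepsilon(\delta+\varepsilon)\bigr).
\]
The first factor is increasing on $J$. So is the second, since its derivative exceeds $2+\delta-3\varepsilon$. Hence $\sigma$ is an increasing convex function of $\kappa$. By~\eqref{eq:curve}, $1-y^3-s^3$ is the value of this function at $p(1-p)$.

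For $1\le j\le10$, the mean of $p(1-p)$ on $I_j=[(j-1)/20,\,j/20]$ is
\[
\kappa_j=\frac{3(2j-1)(41-2j)-1}{4800}.
\]
By Jensen's inequality, the mean of $1-y^3-s^3$ on $I_j$ is at least $\sigma(\delta_j)$ for any $\delta_j\in J$ with $\kappa(\delta_j)\le\kappa_j$. Table~\ref{tab:jensen} lists such values. Its last column sums to $0.6752$, so~\eqref{eq:saving} gives $\ell^*\le1-0.06752$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c||c|c|c|}
\hline
$j$ & $\kappa_j\ge$ & $\delta_j$ & $\kappa(\delta_j)\le$ & $\sigma(\delta_j)\ge$\\ \hline
1 & 0.02416 & 0.024 & 0.02342 & 0.0000\\
2 & 0.06916 & 0.075 & 0.06907 & 0.0008\\
3 & 0.10916 & 0.126 & 0.10898 & 0.0040\\
4 & 0.14416 & 0.178 & 0.14385 & 0.0113\\
5 & 0.17416 & 0.231 & 0.17370 & 0.0249\\
6 & 0.19916 & 0.286 & 0.19911 & 0.0478\\
7 & 0.21916 & 0.340 & 0.21916 & 0.0813\\
8 & 0.23416 & 0.390 & 0.23391 & 0.1244\\
9 & 0.24416 & 0.433 & 0.24402 & 0.1728\\
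10 & 0.24916 & 0.459 & 0.24910 & 0.2079\\ \hline
\end{tabular}
\caption{The values used in the proof of Lemma~\ref{lem:numerics}.\label{tab:jensen}}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:girth}, the girth of $\Gamma_k$ is at least $\log_2k-O(1)$. So Lemma~\ref{lem:tree} applies with $m=\frac14\log_2k-O(1)$, and the error is $O(k^{-1/6})$ because $\frac14\log_2\frac{27}{16}>\frac16$. The bound on $\ell^*$ is Lemma~\ref{lem:numerics}.
\end{proof}

\begin{remark}
Any sequence of cubic bipartite graphs with girth tending to infinity has the same limit $\ell^*$. The case $b=0$ in the proof of Lemma~\ref{lem:tree} solves one equation in one unknown at a time, so the peeling decoder already attains this limit.
\end{remark}

\section{A lower bound for all linear codes}\label{sec:all}

We next ask how small the expectation can be for a given length and dimension. In this section $G$ is arbitrary: it need not be systematic, sparse or symmetric. We write $x_+=\max\{x,0\}$.

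\begin{theorem}\label{thm:all}
Let $G\in\F_q^{k\times n}$ have rank $k$. For every $\mu>0$,
\[
\overline{\E}[G]\ge n\left(1-\mu\,\frac{n-k}{k}-\sum_{j\ge1}\frac{(1-j\mu)_+^{j+1}}{j(j+1)}\right).
\]
In particular, if $n=2k$ then $\overline{\E}[G]\ge\frac{1375}{1536}\,k>0.8951k$.
\end{theorem}

Write $G_X$ for the submatrix with columns indexed by $X$, and consider the polynomials
\[
\rho(p)=\E[\rk G_{X_p}],\qquad w(p)=\sum_{i=1}^k\frac{u_i(p)}{1-p}.
\]
By Lemma~\ref{lem:integral},
\begin{equation}\label{eq:average}
\overline{\E}[G]=\frac nk\int_0^1w(p)\,dp .
\end{equation}

To relate $w$ to $\rho$, we add random standard basis vectors to the sample and follow the rank. This device is used in~\cite{BEG} for symmetric ensembles. We combine it with the Hessian computation by which Dughmi, Roughgarden and Yan~\cite{DRY} proved that the expected rank of a matroid is concave under Poisson sampling. A tangent inequality at a scaled basis is derived from that concavity in~\cite[Lemma 13]{EH}, for a different problem. The additional step here is to move in an integer direction, where the inequality $z^2\ge z$ gives more than concavity.

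\begin{proposition}\label{prop:key}
For every integer $d\ge0$ and every $p\in(0,1)$,
\begin{equation}\label{eq:key}
\rho(p)-p\rho'(p)+d\,p\,w(p)\ge k\bigl(1-(1-p)^d\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $v_1,\dots,v_{n+k}$ be the list $G^1,\dots,G^n,e_1,\dots,e_k$. Given $x\in\mathbb{R}_{\ge0}^{n+k}$, select each index $j$ independently with probability $1-e^{-x_j}$. Let $V$ be the span of the selected vectors, and let $F(x)=\E[\dim V]$. For any real function $h$ on subspaces, conditioning on the indices other than $j$ shows that
\[
\frac{\partial}{\partial x_j}\E[h(V)]=\E\bigl[h(V+\langle v_j\rangle)-h(V)\bigr].
\]
Applying this twice, we get for all $j$ and $l$, equal or not,
\[
\frac{\partial F}{\partial x_j}=\Prob[v_j\notin V],\qquad
\frac{\partial^2F}{\partial x_l\,\partial x_j}=-\Prob\bigl[v_j\notin V,\ v_j\in V+\langle v_l\rangle\bigr].
\]
The last event says that the images of $v_j$ and $v_l$ span the same one-dimensional subspace of $\F_q^k/V$.

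Let $T=-\ln(1-p)$. For $0\le t\le T$, let $f(t)$ be the value of $F$ when the first $n$ coordinates equal $t$ and the last $k$ equal $d(T-t)$. For a one-dimensional subspace $L$ of $\F_q^k/V$, put
\[
z_L=|\{j:\text{the image of }G^j\text{ spans }L\}|-d\,|\{i:\text{the image of }e_i\text{ spans }L\}| .
\]
The chain rule gives
\[
f'(t)=\E\Bigl[\sum_Lz_L\Bigr],\qquad f''(t)=-\E\Bigl[\sum_Lz_L^2\Bigr].
\]
Each $z_L$ is an integer, so $z_L^2\ge z_L$ and $f''+f'\le0$. Thus $e^tf'(t)$ is nonincreasing, and $f'(t)\ge e^{T-t}f'(T)$ on $[0,T]$. Integrating,
\[
f(T)-f(0)\ge(e^T-1)f'(T)=\frac{p}{1-p}\,f'(T).
\]
At $t=T$ only columns of $G$ are selected, each with probability $p$. Hence $f(T)=\rho(p)$ and
\[
f'(T)=(1-p)\rho'(p)-d\sum_{i=1}^ku_i(p)=(1-p)\bigl(\rho'(p)-d\,w(p)\bigr).
\]
At $t=0$ only the independent vectors $e_i$ are selected, so $f(0)=k(1-(1-p)^d)$. Substituting these values yields~\eqref{eq:key}.
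\end{proof}

We now integrate~\eqref{eq:key}, letting $d$ grow with $p$. The result is stated on an interval $[a,1]$, since this form is needed in Section~\ref{sec:systematic}. For $0<a<1$ and $\mu>0$, put $m=\lceil a/\mu\rceil$ and
\[
\Psi(a,\mu)=\frac{(1-a)^m}{m}+\mu\,\frac{1-(1-a)^m}{a}-\sum_{j\ge m}\frac{(1-j\mu)_+^{j+1}}{j(j+1)} .
\]

\begin{lemma}\label{lem:tail}
For $0<a<1$ and $\mu>0$,
\[
\int_a^1w(p)\,dp+\frac{\mu}{a}\,\rho(a)\ge k\,\Psi(a,\mu).
\]
\end{lemma}

\begin{proof}
Let $j\ge1$, and let $p\in(0,1)$ satisfy $(j-1)\mu\le p\le j\mu$. Add the inequalities~\eqref{eq:key} for $d=j-1$ and $d=j$, with the nonnegative weights $(j\mu-p)/p^2$ and $(p-(j-1)\mu)/p^2$ respectively. The left side of the sum is
\[
w+\mu\,\frac{\rho-p\rho'}{p^2}=w-\mu\Bigl(\frac{\rho}{p}\Bigr)' .
\]
To find the right side, note that both inequalities are equalities for the functions $\rho=k(1-(1-p)^j)$ and $w=k(1-p)^{j-1}$, which belong to the $j$-fold repetition code. Therefore
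\[
w-\mu\Bigl(\frac{\rho}{p}\Bigr)'\ge-kQ_j'(p),\qquad\text{where}\quad
Q_j(p)=\frac{(1-p)^j}{j}+\mu\,\frac{1-(1-p)^j}{p}.
\]
Integrate this piecewise over $[a,1]$. The terms at $p=1$ cancel, because $\rho(1)=k$ and $Q_j(1)=\mu$. We are left with
\[
\int_a^1w(p)\,dp+\frac\mu a\,\rho(a)\ge kQ_m(a)+k\sum_{j\ge m,\ j\mu<1}\bigl(Q_{j+1}(j\mu)-Q_j(j\mu)\bigr).
\]
Finally, at $p=j\mu$ we have
\[
Q_{j+1}(p)-Q_j(p)=(1-p)^j\left(\frac{1-p}{j+1}-\frac1j+\frac pj\right)=-\frac{(1-p)^{j+1}}{j(j+1)} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We have $\rho(a)\le\E|X_a|=na$. Letting $a\to0$ in Lemma~\ref{lem:tail} gives
\[
\int_0^1w(p)\,dp+\mu n\ge k\left(1+\mu-\sum_{j\ge1}\frac{(1-j\mu)_+^{j+1}}{j(j+1)}\right),
\]
and the first claim follows from~\eqref{eq:average}. For $n=2k$ and $\mu=1/4$ the bound equals
\[
2k\left(1-\frac14-\frac9{32}-\frac1{48}-\frac1{3072}\right)=\frac{1375}{1536}\,k . \qedhere
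\]
\end{proof}

\section{Systematic codes and their duals}\label{sec:systematic}

The matrices in Theorems~\ref{thm:old} and~\ref{thm:main} are systematic. In this section we strengthen the rate $1/2$ lower bound for this class, and then compare the bounds with the constructions.

\subsection{The bound for systematic codes}

We use Lemma~\ref{lem:tail} for the code when $p$ is large, and for the dual code when $p$ is small. The parameters are chosen so that the unknown rank at the meeting point cancels.

\begin{theorem}\label{thm:systematic}
Let $G=(I_k\mid P)\in\F_q^{k\times n}$ with $r=n-k\ge1$. For all $a,t\in(0,1)$,
\[
\overline{\E}[G]\ge\frac nk\Bigl(k\,\Psi(a,ta)+r\,\Psi\bigl(1-a,(1-t)(1-a)\bigr)-ra-(1-t)(r-na)\Bigr).
\]
In particular, if $n=2k$ then $\overline{\E}[G]\ge\frac{703}{768}\,k>0.9153k$.
\end{theorem}

Let $H=(-P^{\top}\mid I_r)$, which has rank $r$ and generates the dual code. Denote by $\rho^\perp$ and $w^\perp$ the polynomials of Section~\ref{sec:all} for $H$. The next lemma is a form of the duality of erasure EXIT functions~\cite{AKtB}. Duality identities for recovery times are also studied in~\cite{BLMS}.

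\begin{lemma}\label{lem:dual}
For $G$ and $H$ as above and $0<p<1$,
\[
\rho^\perp(1-p)=r-np+\rho(p),\qquad w^\perp(1-p)=r-\rho'(p)+w(p).
\]
\end{lemma}

\begin{proof}
Let $X\subseteq\{1,\dots,n\}$ have complement $X^c$. Computing the dimension of the space of codewords that vanish on $X$ from $G$ and from $H$, we find
\begin{equation}\label{eq:rankdual}
k-\rk G_X=n-|X|-\rk H_{X^c}.
\end{equation}
The complement of $X_p$ is distributed as $X_{1-p}$, so taking expectations gives the first identity.

Put $h_j(p)=\E[\rk G_{X_p\cup\{j\}}-\rk G_{X_p\setminus\{j\}}]$, and define $h_j^\perp$ in the same way from $H$. By~\eqref{eq:rankdual}, $h_j^\perp(1-p)=1-h_j(p)$. Differentiating the expected rank in each column's sampling probability gives $\rho'=\sum_{j=1}^nh_j$. For $i\le k$ we have $G^i=e_i$. So $e_i$ is not spanned exactly when column $i$ is neither sampled nor spanned by the other sampled columns, and $u_i(p)=(1-p)h_i(p)$. Thus $w=\sum_{j\le k}h_j$, and likewise $w^\perp=\sum_{j>k}h_j^\perp$. It follows that
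\[
w^\perp(1-p)=\sum_{j>k}\bigl(1-h_j(p)\bigr)=r-\bigl(\rho'(p)-w(p)\bigr). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:systematic}]
Lemma~\ref{lem:tail} for $G$, with $\mu=ta$, gives
\[
\int_a^1w(p)\,dp\ge k\,\Psi(a,ta)-t\rho(a).
\]
On $[0,a]$ we use Lemma~\ref{lem:dual}, and Lemma~\ref{lem:tail} for $H$ on $[1-a,1]$ with $\mu=(1-t)(1-a)$:
\begin{align*}
\int_0^aw(p)\,dp&=\rho(a)-ra+\int_{1-a}^1w^\perp(p)\,dp\\
&\ge\rho(a)-ra+r\,\Psi\bigl(1-a,(1-t)(1-a)\bigr)-(1-t)\bigl(r-na+\rho(a)\bigr).
\end{align*}
In the sum of the two inequalities the coefficient of $\rho(a)$ is zero, and~\eqref{eq:average} gives the first claim. If $r=k$, take $a=t=1/2$. Then
\[
\Psi\Bigl(\frac12,\frac14\Bigr)=\frac18+\frac38-\frac1{48}-\frac1{3072}=\frac{1471}{3072},
\qquad
\overline{\E}[G]\ge2k\left(2\cdot\frac{1471}{3072}-\frac12\right)=\frac{703}{768}\,k . \qedhere
\]
\end{proof}

\subsection{Comparisons}

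Since $\overline{\E}[G]\le\E[G]$, Theorems~\ref{thm:main}, \ref{thm:all} and~\ref{thm:systematic} combine as follows.

\begin{corollary}
For all sufficiently large $k$ and every $q$,
\[
0.8951<\min_{G}\frac{\E[G]}{k}<0.9325,\qquad
0.9153<\min_{G\text{ systematic}}\frac{\E[G]}{k}<0.9325,
\]
where $G$ ranges over the rank $k$ matrices in $\F_q^{k\times2k}$. The value $\E[G_{\Gamma_k}]/k$ is within a factor $1.042$ of the first minimum and within a factor $1.019$ of the second.
\end{corollary}

Table~\ref{tab:comparison} places these values next to the constant of Theorem~\ref{thm:old}. The exact asymptotic values of the two minima remain open, as does the question of whether they differ.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
Matrices of rate $1/2$ & $\E[G]/k$ & Reference\\ \hline
Cycle code, $k\to\infty$ & $\to(8\sqrt3\pi-18)/27\approx0.9456$ & \cite{BLLLRS}\\ \hline
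Cubic graph codes, $k\to\infty$ & $\to\ell^*<0.9325$ & Theorem~\ref{thm:main}\\ \hline
Every systematic matrix, every $k$ & $\ge703/768>0.9153$ & Theorem~\ref{thm:systematic}\\ \hline
Every rank $k$ matrix, every $k$ & $\ge1375/1536>0.8951$ & Theorem~\ref{thm:all}\\ \hline
\end{tabular}
\caption{Constructions and lower bounds at rate $1/2$, over any finite field.\label{tab:comparison}}
\end{table}

\begin{thebibliography}{99}

\bibitem{AKtB}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink.
Extrinsic information transfer functions: model and erasure channel properties.
\emph{IEEE Trans. Inf. Theory}, 50(11):2657--2673, 2004.

\bibitem{BEG}
D.~Bar-Lev, O.~Elishco, and R.~Gabrys.
A $\pi/4$ lower bound for random access in symmetric linear ensembles under optimal decoding.
arXiv:2610.38446, 2026.

\bibitem{BLMS}
D.~Bar-Lev, H.~H. L\'opez, G.~L. Matthews, and F.~Salizzoni.
A matroidal framework for random access in linear codes.
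arXiv:2610.28820, 2026.

\bibitem{BSGY}
D.~Bar-Lev, O.~Sabary, R.~Gabrys, and E.~Yaakobi.
Cover your bases: how to minimize the sequencing coverage in DNA storage systems.
\emph{IEEE Trans. Inf. Theory}, 71(1), 2025.

\bibitem{BLLLRS}
\c{S}.~Bodur, S.~Lia, H.~H. L\'opez, R.~Ludhani, A.~Ravagnani, and L.~Seccia.
The random variables of the DNA coverage depth problem.
arXiv:2507.20645, 2025.

\bibitem{BEGGTY}
A.~Boruchovsky, O.~Elishco, R.~Gabrys, A.~Gruica, I.~Tamo, and E.~Yaakobi.
Making it to first: the random access problem in DNA storage.
arXiv:2501.12274, 2025.

\bibitem{CK}
J.~Cao and H.~M. Kiah.
Analytic combinatorial method for coded coupon collection.
arXiv:2611.41171, 2026.

\bibitem{DRY}
S.~Dughmi, T.~Roughgarden, and Q.~Yan.
From convex optimization to randomized mechanisms: toward optimal combinatorial auctions.
In \emph{Proc. STOC}, 2011. arXiv:1103.0040.

\bibitem{ES}
P.~Erd\H{o}s and H.~Sachs.
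Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl.
\emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

\bibitem{EH}
H.~Esfandiari and M.~Hajiaghayi.
Prophet secretary for matroids and XOS valuations: a separation at $1-1/e$ and a $0.6767$ guarantee for i.i.d.\ weights.
arXiv:2611.06891, 2026.

\bibitem{GBRY}
A.~Gruica, D.~Bar-Lev, A.~Ravagnani, and E.~Yaakobi.
A combinatorial perspective on random access efficiency for DNA storage.
arXiv:2401.15722, 2024.

\bibitem{GMZ}
A.~Gruica, M.~Montanucci, and F.~Zullo.
The geometry of codes for random access in DNA storage.
arXiv:2411.08924, 2024.

\bibitem{HBY}
C.~Hofmeister, R.~Bitar, and E.~Yaakobi.
Random access expectation in DNA data storage: asymptotic analysis through fountain codes.
arXiv:2605.10919, 2026.

\bibitem{LMS}
M.~Luby, M.~Mitzenmacher, and M.~A. Shokrollahi.
Analysis of random processes via And-Or tree evaluation.
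In \emph{Proc. SODA}, pages 364--373, 1998.

\bibitem{WY}
C.~Wang and E.~Yaakobi.
Random access in DNA storage: algorithms, constructions, and bounds.
arXiv:2601.07053, 2026.

\end{thebibliography}

\end{document}
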